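# The cost of estimating the entropy of a contractive Markov chain in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markov chain in $\mathbb R^d$ which starts from a point and, at each step, applies a $\rho$-Lipschitz map and adds a standard Gaussian noise. Here $\rho<1$, and we put $\tau=1/(1-\rho)$. We prove that $\exp(C\tau\log^4(2d\tau/\varepsilon))$ independent copies suffice to estimate within $\varepsilon$ the marginal density at any time, and its entropy, without knowing the maps. For fixed $\rho$ this number is quasi-polynomial in $d$, whereas the double Monte Carlo estimator needs exponentially many copies. The bound counts copies, not arithmetic operations.

The exponential dependence on $\tau$ is necessary. If only copies of the marginal are observed, $\exp(c\tau\log^2 d)$ of them are needed when $d$ is large and $2\le\tau\le d^{1/4}$. Suppose now that the kernel can also be evaluated, and that the chain is the unadjusted Langevin algorithm for a strongly log-concave target with large condition number $\kappa=\tau$. Estimating the entropy still takes $\exp(c\kappa/\log^2\kappa)$ evaluations when $d\ge\kappa$. Checking stability with respect to the initial condition takes $d^{c\kappa/\log\kappa}$ evaluations when $d\ge\kappa^2$.

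**keywords:** Entropy, Markov chains, curse of dimensionality, metric entropy, stability, Langevin algorithm.
**AMS subject classification:** 62B10, 62G07, 60J22, 68Q17.

## 1 Introduction

Let $X=(X^t)_{t\ge0}$ be the possibly inhomogeneous Markov chain in $\mathbb R^d$ defined by

$$X^0=x_0,\qquad X^{t+1}=f_t(X^t)+\xi^{t+1},\tag{1}$$

where the $\xi^t$ are i.i.d. $\mathcal N(0,I_d)$ and each drift $f_t$ is $\rho$-Lipschitz, $\rho<1$. We call $\tau=1/(1-\rho)$ the relaxation time. The density of $X^t$ is denoted by $p^t$, and the transition density by $q^t(x,y)$. We use the sign convention of Chauveau and Vandekerkhove (2004) for the entropy and the Kullback information:

$$\mathcal H(p)=\mathbb E_p(\log p),\qquad \mathcal K(p,p')=\mathbb E_p(\log (p/p')).$$

In order to monitor convergence by simulation, these authors estimate the entropy from two independent sets of $N$ copies of the chain:

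$$\hat{\mathcal H}_N(p^{t+1})=\frac1N\sum_{j=1}^N\log\Big(\frac1N\sum_{i=1}^Nq^t(X_i^t,\tilde X_j^{t+1})\Big).\tag{2}$$

They prove $\sqrt N$-asymptotic normality under moment conditions, and they stress that the result is multivariate. It does not say how large $N$ must be. Already for a linear drift, (2) needs $e^{c\rho^2d}$ copies (Section 3.1). We ask whether this cost belongs to the estimator or to the problem.

Later work points towards an exponential cost. The nonparametric estimators of Berrett, Samworth and Yuan (2019) and of Han, Jiao, Weissman and Wu (2020) are analysed in fixed dimension. The closest result is due to Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020). They estimate the entropy of a subgaussian vector plus Gaussian noise with error $e^{O(d)}N^{-1/2}$, and they show that exponentially many samples are necessary over their class. General covering bounds for Gaussian mixtures, as in Saha and Guntuboyina (2020), also lead to exponential sample sizes.

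We show that the marginals of (1) escape this barrier, although the drifts are arbitrary contractions. Let $N^*(d,\tau)$ be the smallest number of copies of $X^t$ from which $\mathcal H(p^t)$ can be estimated within $1$, with probability $9/10$, for all drifts, starting points and times. Theorems 2 and 3 give, for large $d$ and $2\le\tau\le d^{1/4}$,

$$c\,\tau\log^2d\ \le\ \log N^*(d,\tau)\ \le\ C\,\tau\log^4d .\tag{3}$$

The cost is thus exponential in the relaxation time, and only quasi-polynomial in the dimension. We know of no earlier subexponential upper bound for this class. Our estimator searches a very large finite set, and we do not claim that it is fast.

The upper bound comes from a result of independent interest: the laws of Lipschitz images of a Gaussian vector, blurred by Gaussian noise, have quasi-polynomial metric entropy in $L^1$. Approximating the maps themselves does not give this, since a Hermite truncation at degree $J$ may leave a mean square error of order $\tau d/J$.

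### 1.1 When the transition kernel is known

The estimator (2) also evaluates the kernel, and such evaluations might be expected to remove the exponential dependence on $\tau$. Theorem 4 shows that they do not, even for the Langevin algorithm on a smooth strongly log-concave target. The same holds for the other task considered by Chauveau and Vandekerkhove, which is to decide whether two initial conditions have been forgotten.

Bhatnagar, Bogdanov and Mossel (2011) proved complexity-theoretic hardness of convergence diagnostics for general rapidly mixing chains given by circuits. Our bounds are unconditional bounds on the number of evaluations, and concern convex potentials. The query lower bounds of Chewi et al. (2023) and of Zhou and Suzuki (2026) concern a different task, namely sampling. The latter work also builds its potentials from high-degree tensors.

Section 2 proves the metric entropy bound. Section 3 constructs the estimator and applies it to stability. Sections 4 and 5 contain the lower bounds. Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. The letters $G,G',U,Z$ denote standard Gaussian vectors, independent unless related by a formula.

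## 2 The size of the family of marginal densities

For $\tau\ge1$, let $\mathcal P(n,d,\tau)$ be the set of densities of $F(G)+Z$, where $F:\mathbb R^n\to\mathbb R^d$ is $\sqrt\tau$-Lipschitz and $\mathbb EF(G)=0$.

**Theorem 1** *Let $0<\varepsilon\le1/2$ and $\ell=\log(2nd\tau/\varepsilon)$. Then $\mathcal P(n,d,\tau)$ contains an $\varepsilon$-net for the $L^1$ distance whose cardinality $M$ satisfies*

$$\log M\le\exp(C\tau\ell^4).$$

The proof conditions on most of $G$. What remains is a map with a small Lipschitz constant, and its blurred law is determined by a few moments. These conditional moments are very smooth functions of the conditioning variable, even when $F$ is rough.

We need two lemmas. The first one iterates the Poincaré inequality, in the spirit of the higher-order Stein kernels of Fathi (2021).

**Lemma 1** *Let $S\in\mathbb R^d$ be a $\lambda$-Lipschitz function of $G$, let $Y=S+Z$, and let $k\ge1$ be an integer with $16\lambda^2k\le1$. For every square integrable $\varphi=\varphi(G)$ there is a polynomial $P$ of degree less than $k$ such that*

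$$\|\mathbb E[\varphi\mid Y]-P(Y)\|_2\le2^{-k}\|\varphi\|_2 .$$

*Proof.* Let $g(Y)$ have norm one and be orthogonal to the polynomials in $Y$ of degree less than $k$. By duality it is enough to prove that $\|\mathbb E[g(Y)\mid G]\|_2\le2^{-k}$.

Define the Hermite tensors by $e^{\langle\theta,z\rangle-|\theta|^2/2}=\sum_j\langle H_j(z),\theta^{\otimes j}\rangle/j!$, and put

$$h_j(x)=\mathbb E[g(x+Z)H_j(Z)],\qquad b_j^2=\mathbb E|h_j(S)|^2/j!.$$

Parseval's identity gives $\sum_jb_j^2=1$, and we have to bound $b_0$.

The law of $S$ satisfies the Poincaré inequality with constant $\lambda^2$. For bounded $g$ we have $\nabla h_j=h_{j+1}$, hence

$$\|h_j(S)-\mathbb Eh_j(S)\|_2/\sqrt{j!}\le\lambda\sqrt{j+1}\;b_{j+1}.\tag{4}$$

This inequality does not use orthogonality, and both sides are continuous in $g(Y)\in L^2$. It therefore holds for our $g$.

To bound $\mathbb Eh_j(S)$, define symmetric tensor-valued (Appell) polynomials $a_i$ by

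$$e^{\langle\theta,x\rangle}/\mathbb Ee^{\langle\theta,S\rangle}=\sum_{i\ge0}\langle a_i(x),\theta^{\otimes i}\rangle .$$

Then $a_0=1$. For $i\ge1$ and a symmetric tensor $T$,

$$\mathbb Ea_i(S)=0,\qquad \partial_l\langle a_i,T\rangle=\langle a_{i-1},T(e_l,\cdot)\rangle .$$

The Poincaré inequality and induction give $\|\langle a_i(S),T\rangle\|_2\le\lambda^i|T|$. By duality, applied to each coordinate of a tensor-valued function $h$,

$$|\mathbb E[a_i(S)\otimes h(S)]|\le\lambda^i\|h(S)\|_2 .$$

The term of order $j$ in the expansion of $e^{\langle\theta,Y\rangle}/\mathbb Ee^{\langle\theta,Y\rangle}$ is a polynomial of degree $j$ in $Y$. It is also the symmetrization of $\sum_{i=0}^ja_i(S)\otimes H_{j-i}(Z)/(j-i)!$. For $j<k$ it is orthogonal to $g(Y)$. Isolating the term $i=0$, we get

$$\frac{|\mathbb Eh_j(S)|}{\sqrt{j!}}\le\sum_{i=1}^j\lambda^i\sqrt{\frac{j!}{(j-i)!}}\;b_{j-i}.\tag{5}$$

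Since $\lambda\sqrt k\le1/4$, (4) and (5) give

$$b_j\le\tfrac14b_{j+1}+\sum_{i=1}^j4^{-i}b_{j-i},\qquad 0\le j<k .$$

We deduce by induction that $b_j\le b_{j+1}/2$. Indeed, if this holds for smaller indices, the sum is at most $b_j\sum_{i\ge1}8^{-i}=b_j/7$, so that $b_j\le\frac7{24}b_{j+1}$. Hence $b_0\le2^{-k}b_k\le2^{-k}$. □

The second lemma passes from posterior means to densities through Girsanov's formula, as in the analysis of diffusion models by Chen et al. (2023). Gatmiry, Kelner and Lee (2024) combined that argument with piecewise polynomial approximation to learn mixtures of few Gaussians.

**Lemma 2** *Let $S,S'\in\mathbb R^d$ be $\lambda$-Lipschitz functions of $G$, with $16\lambda^2k\le1$ and $k\ge2$. Assume that $|\mathbb ES|,|\mathbb ES'|\le R$, where $R\ge d$, and that $|\mathbb ES^\alpha-\mathbb ES'^\alpha|\le\zeta$ for all multi-indices $\alpha$ of order at most $2k$. Then the densities $p$ and $p'$ of $S+Z$ and $S'+Z$ satisfy*

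$$\|p-p'\|_1\le3\big(4^{-k}d+(kR)^{Ck}\zeta\big)^{1/2}.$$

*Proof.* For $0<s\le1$, let $m_s(y)=\mathbb E[S\mid\sqrt sS+Z=y]$. Let $v_s$ minimize

$$\mathcal R_s(v)=\mathbb E|S-v(\sqrt sS+Z)|^2$$

over polynomial maps $v:\mathbb R^d\to\mathbb R^d$ of degree less than $k$. The minimizer is unique and continuous in $s$. Primes denote the same objects for $S'$. Lemma 1, applied to the centered coordinates of $S$, gives

$$\mathbb E|(m_s-v_s)(\sqrt sS+Z)|^2\le4^{-k}d,\tag{6}$$

and the same holds with primes.

We first show that $v_s$ is also good for $S'$. We have $\mathbb E|v_s(\sqrt sS+Z)|^2\le\mathbb E|S|^2\le2R^2$. Hence some point $x_*$ satisfies

$$|x_*|^2+\mathbb E|v_s(\sqrt sx_*+Z)|^2\le4R^2 .$$

The Hermite expansion of $v_s(\sqrt sx_*+\cdot)$ therefore has at most $(d+1)^k$ coefficients, each of norm at most $2R$. Expand it into monomials. We find that $x\mapsto\mathbb E|x-v_s(\sqrt sx+Z)|^2$ is a polynomial of degree at most $2k$, and that the absolute values of its coefficients sum to at most $(kR)^{Ck}$. The same is true for $v'_s$. Thus

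$$|\mathcal R_s(v)-\mathcal R'_s(v)|\le(kR)^{Ck}\zeta\qquad\text{for }v\in\{v_s,v'_s\}.$$

Since $\mathcal R_s(v_s)\le\mathcal R_s(v'_s)$, Pythagoras' theorem yields

$$\mathbb E|(m'_s-v_s)(\sqrt sS'+Z)|^2\le4^{-k}d+\mathcal R'_s(v_s)-\mathcal R'_s(v'_s)\le\Delta,\tag{7}$$

where $\Delta=4^{-k}d+2(kR)^{Ck}\zeta$.

Now let $\mathbb P$ be the law of the path $y_s=sS+B_s$, $0\le s\le1$, where $B$ is an independent Brownian motion. Let $\mathbb W$ be Wiener measure. We evaluate $m_s$ and $v_s$ at $y_s/\sqrt s$ and put

$$L=\exp\Big(\int_0^1\! m_s\cdot dy_s-\frac12\int_0^1\!|m_s|^2ds\Big),\qquad L_*=\exp\Big(\int_0^1\! v_s\cdot dy_s-\frac12\int_0^1\!|v_s|^2ds\Big).$$

By the innovation theorem, $L=d\mathbb P/d\mathbb W$, and $y-\int m_s\,ds$ is a Brownian motion under $\mathbb P$. The coefficients of $v_s$ are bounded, so $L_*$ is well defined. It is the final value of a nonnegative local martingale, so $\mathbb E_{\mathbb W}L_*\le1$. Using $2(1-\sqrt x)\le-\log x$ and (6), we obtain

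$$\mathbb E_{\mathbb W}\big(\sqrt L-\sqrt{L_*}\big)^2\le2-2\,\mathbb E_{\mathbb P}\sqrt{L_*/L}\le\mathbb E_{\mathbb P}\log\frac L{L_*}=\frac12\,\mathbb E_{\mathbb P}\int_0^1|m_s-v_s|^2ds\le\frac\Delta2 .$$

By (7), the same bound holds for $L'$, with the same $L_*$. Hence

$$\|L-L'\|_1\le2\|\sqrt L-\sqrt{L'}\|_2\le3\sqrt\Delta .$$

Passing to the laws of $y_1$ proves the lemma. □

*Proof of Theorem 1.* Let $k=\lceil C_0\ell\rceil$, $\eta=e^{-C_1\ell^2}$ and $J=\lceil C_2\tau\ell^3\rceil$. The constants $C_0,C_1,C_2$ are chosen large, in this order. Write

$$G=\sqrt{1-\delta^2}\,U+\delta G',\qquad\delta^2=1/(16\tau k).$$

Given $U$, the vector $F(G)$ is a $\lambda$-Lipschitz function of $G'$ with $16\lambda^2k=1$.

Let $(\mathsf h_\beta)$ be the orthonormal Hermite basis on $\mathbb R^n$. We attach to $F$ the vector $\theta(F)$ with entries

$$\mathbb E\big[F(G)^\alpha\,\mathsf h_\beta(G)\big],$$

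where $\alpha$ has order at most $2k$ and $\beta$ has order at most $J$. Its length is $D\le(d+1)^{2k}(n+1)^J\le\exp(C\tau\ell^4)$. Gaussian concentration and Hölder's inequality give $\|F(G)^\alpha\|_2\le B:=(C\tau k)^k$. Hence $\theta(F)\in[-B,B]^D$.

Suppose that $|\theta(F)-\theta(F')|\le\eta$, and let $\zeta(U)$ be the maximum over these $\alpha$ of $|\mathbb E[F(G)^\alpha-F'(G)^\alpha\mid U]|$. By Mehler's formula, conditioning on $U$ multiplies a Hermite coefficient of order $j$ by $(1-\delta^2)^{j/2}$. Therefore

$$\mathbb E\zeta(U)^2\le\eta^2+4B^2(d+1)^{2k}e^{-\delta^2J}\le2\eta^2 .$$

The last inequality holds for large $C_2$, because $B^2(d+1)^{2k}=e^{O(\ell^2)}$.

Take $R=100d\tau/\varepsilon$. Each of $\mathbb E[F(G)\mid U]$ and $\mathbb E[F'(G)\mid U]$ has norm greater than $R$ with probability at most $d\tau/R^2\le\varepsilon/100$. Outside these events we apply Lemma 2 conditionally on $U$. Averaging over $U$, the densities $p,p'$ associated with $F,F'$ satisfy

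$$\|p-p'\|_1\le\frac{4\varepsilon}{100}+3\big(4^{-k}d+2(kR)^{Ck}\eta\big)^{1/2}\le\varepsilon,$$

since $(kR)^{Ck}=e^{O(\ell^2)}$.

Finally, divide $[-B,B]^D$ into at most $(1+2B\sqrt D/\eta)^D$ cells of diameter at most $\eta$. For each cell that contains some $\theta(F)$, keep one such $F$. The corresponding densities form the required net. □

## 3 A minimum distance entropy estimator

**Theorem 2** *Let $0<\varepsilon\le1/2$, $0<\gamma<1$ and*

$$N\ge\exp\big(C\tau\log^4(2d\tau/\varepsilon)\big)\log(2/\gamma).$$

*There is a density estimator $\hat p$, which uses only $d,\tau,\varepsilon$ and $N$ independent copies of $X^t$, with the following property. For every chain (1) and every $t\ge1$, with probability at least $1-\gamma$,*

$$|\mathcal H(\hat p)-\mathcal H(p^t)|\le\varepsilon,\qquad\mathcal K(p^t,\hat p)\le\varepsilon,\qquad\|\hat p-p^t\|_1\le\varepsilon .$$

*Proof.* We begin with a continuity estimate. Let $p,p'$ be the densities of $S+Z$ and $S'+Z$, where $\mathbb E|S|^4,\mathbb E|S'|^4\le R^4$ and $R^2\ge d$. By Jensen's inequality,

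$$e^{-|y|^2-R^2}\le(2\pi)^{d/2}p(y)\le1,$$

and the same holds for $p'$. Apply the mean value theorem to $u\log u$ on this interval, and use $\mathcal K(p,p')\le\int(p-p')\log(p/p')$. With the Cauchy–Schwarz inequality this gives

$$|\mathcal H(p)-\mathcal H(p')|+\mathcal K(p,p')\le2\int(1+R^2+|y|^2)|p-p'|\,dy\le CR^2\|p-p'\|_1^{1/2}.\tag{8}$$

Put $\varepsilon'=c(\varepsilon/d\tau)^2$. A change in $\xi^j$ is damped by the factor $\rho^{t-j}$ at time $t$, and $\sum_{j\ge0}\rho^{2j}\le\tau$. Hence $X^t$ and $S=X^t-\xi^t$ are $\sqrt\tau$-Lipschitz functions of the noises. In particular, with $\mu=\mathbb EX^t$,

$$\mathbb E|X^t-\mu|^2\le d\tau,\qquad \mathbb E|S-\mu|^4\le C(d\tau)^2 .$$

Let $T=\lceil\tau\log(2\sqrt{d\tau}/\varepsilon')\rceil$. If $t>T$, restart the chain at time $t-T$ from the point $\mathbb EX^{t-T}$, with the same later noises. This changes $S-\mathbb ES$ by at most $2\rho^T\sqrt{d\tau}\le\varepsilon'$ in mean norm. Translating a standard Gaussian density by $a$ moves it by at most $|a|$ in $L^1$. So, for every $t$, the density of $X^t-\mu$ is within $\varepsilon'$ of $\mathcal P(Td,d,\tau)$.

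Let $\hat\mu$ be the mean of the first half of the sample. By Gaussian concentration, $|\hat\mu-\mu|\le\varepsilon'$ with probability at least $1-\gamma/2$. Translate by $\hat\mu$ the $\varepsilon'$-net of $\mathcal P(Td,d,\tau)$ given by Theorem 1. We obtain densities $g_1,\dots,g_M$ with

$$\log M\le\exp\big(C\tau\log^4(2d\tau/\varepsilon)\big),$$

and on this event one of them is within $3\varepsilon'$ of $p^t$.

Let $\hat P$ be the empirical measure of the second half of the sample, and let $\mathcal A$ be the family of sets $\{g_i>g_j\}$. Following Yatracos (1985), let $\hat p$ be the $g_i$ which minimizes $\max_{A\in\mathcal A}|\int_Ag_i-\hat P(A)|$. It satisfies (Devroye and Lugosi, 2001, Chapter 6)

$$\|\hat p-p^t\|_1\le3\min_i\|g_i-p^t\|_1+4\max_{A\in\mathcal A}\Big|\int_Ap^t-\hat P(A)\Big| .$$

By Hoeffding's inequality and a union bound, the last maximum is at most $\varepsilon'$ with probability at least $1-\gamma/2$. Then $\|\hat p-p^t\|_1\le13\varepsilon'$. We conclude by applying (8), after translation by $\mu$, with $R^2=Cd\tau$. □

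A union bound gives a stability diagnostic.

**Corollary 1** *Let $p_0^t,p_1^t$ be the marginals of (1) from two initial conditions. With $\exp(C\tau\log^4(2d\tau/\varepsilon))\log(2T/\gamma)$ copies of each chain, the whole curve $t\mapsto\|p_1^t-p_0^t\|_1$, $1\le t\le T$, can be estimated uniformly within $\varepsilon$, with probability at least $1-\gamma$.*

**Remark:** For a known target density $\pi$, we have $\mathcal K(p^t,\pi)=\mathcal H(p^t)-\mathbb E\log\pi(X^t)$, and the last term is an ordinary Monte Carlo integral. We make no claim about estimating $\mathcal K(p_1^t,p_0^t)$ itself, which may depend on remote tails of $p_0^t$. Pinsker's inequality and (8) bound it on both sides in terms of the $L^1$ distance.

**Remark:** The proof of Theorem 2 also covers $\rho\ge1$, with $\tau=\sum_{j<t}\rho^{2j}$ and no restart. It applies as well to the law of $S+Z$ for any $\tau^{-1}$-strongly log-concave $S$, because such an $S$ is a $\sqrt\tau$-Lipschitz image of a Gaussian vector (Caffarelli, 2000).

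### 3.1 An illustrative example

Take $f_t(x)=\rho x$ and $t\ge1$. Corresponding coordinates of $X^t$ and $X^{t+1}$ have squared correlation $a\ge\rho^2/2$. Let $r(x,y)=q^t(x,y)/p^{t+1}(y)$. The formula for the Hellinger affinity of two Gaussian laws gives

$$\mathbb E_{p^t\otimes p^{t+1}}\sqrt r=(1-a)^{d/4}(1-a/4)^{-d/2}\le e^{-ad/8}.$$

By Jensen's inequality and subadditivity of the square root, the estimator (2) satisfies

$$\mathbb E\hat{\mathcal H}_N(p^{t+1})-\mathcal H(p^{t+1})\le2\log\big(\sqrt N\,\mathbb E\sqrt r\big)\le\log N-\rho^2d/8 .$$

For $\rho=1/2$, its bias exceeds one in absolute value until $N\ge e^{d/32-1}$. Theorem 2 needs $\exp(O(\log^4d))$ copies, for this drift and for every other $1/2$-Lipschitz drift.

## 4 The number of copies which is necessary

**Theorem 3** *Let $d$ be large enough, $2\le\tau\le d^{1/4}$ and $t=\lceil\tau\rceil+1$. Consider an estimator which observes only $N$ independent copies of $X^t$. If it is within $1$ of $\mathcal H(p^t)$ with probability at least $9/10$ for every chain (1) started at $0$, then $N\ge\exp(c\tau\log^2d)$.*

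This theorem and the next one use the same random maps. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $x\in\mathbb R^r$ let

$$\vartheta(x)=\frac{(x,\chi(2|x|))}{\sqrt{|x|^2+\chi(2|x|)^2}}\in\mathbb R^{r+1}.$$

This is a unit vector. The denominator is at least $1/4$, so the first two derivatives of $\vartheta$ in unit directions are bounded by an absolute constant. Let $\psi(x)$ consist of the first $r$ coordinates of $\vartheta(x)$. The map $\psi$ commutes with orthogonal transformations, and $\psi(x)=x/|x|$ when $|x|\ge1/2$.

For $k\ge1$ put $n=kr$ and $D=r^k$. For $x=(x_1,\dots,x_k)\in(\mathbb R^r)^k$ put

$$\Psi(x)=\psi(x_1/\sqrt r)\otimes\dots\otimes\psi(x_k/\sqrt r)\in\mathbb R^D .$$

Chi-square tail bounds and rotation invariance give

$$\mathbb P(|\Psi(G)|\ne1)\le ke^{-cr},\qquad\mathbb E\langle\Psi(G),v\rangle^2\le|v|^2/D\quad(v\in\mathbb R^D).\tag{9}$$

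**Lemma 3** *Let $A$ be an $m\times D$ matrix with independent standard Gaussian entries, and let $F=A\Psi$. With probability at least $1-e^{-r}$, for all $x$ and all unit vectors $u$,*

$$|\partial_u^jF(x)|\le C\,r^{-j/2}\sqrt{m+n\log(2k)},\qquad j=0,1,2 .$$

*Proof.* Let $\Lambda$ be the supremum of $|\langle z_0,A(z_1\otimes\dots\otimes z_k)\rangle|$ over complex vectors of norm at most one. We use the net argument of Tomioka and Suzuki (2014). Take a net of mesh $1/4$ for $z_0$, and of mesh $1/(4k)$ for each other factor. By multilinearity, $\Lambda$ is at most twice the maximum over these at most $9^{2m}(1+8k)^{2n}$ points. A Gaussian union bound gives $\Lambda\le C\sqrt{m+n\log(2k)}$ with the stated probability. This settles $j=0$.

Extend $A$ by zero to $(\mathbb R^{r+1})^{\otimes k}$. Let $\theta_i,\dot\theta_i,\ddot\theta_i$ be the value and the derivatives at $s=0$ of $\vartheta((x_i+su_i)/\sqrt r)$. Then $\theta_i\perp\dot\theta_i$, and both $\sum_i|\dot\theta_i|^2$ and $\sum_i|\ddot\theta_i|$ are at most $C/r$. For complex $z$ with $|z|\le\sqrt r$, the polynomial $P(z)=A\big(\bigotimes_i(\theta_i+z\dot\theta_i)\big)$ satisfies

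$$|P(z)|\le\Lambda\prod_i\big(1+|z|^2|\dot\theta_i|^2\big)^{1/2}\le C\Lambda .$$

Cauchy's estimates give $|P'(0)|\le C\Lambda/\sqrt r$ and $|P''(0)|\le C\Lambda/r$. It remains to note that $\partial_uF=P'(0)$ and $|\partial_u^2F-P''(0)|\le\Lambda\sum_i|\ddot\theta_i|$. □

In both lower bounds we use the notation

$$T=\lceil\tau\rceil,\qquad\sigma^2=\sum_{j=0}^{T-1}\rho^{2j}\ \ge\max(1,\tau/3).\tag{10}$$

*Proof of Theorem 3.* Take $r=\lfloor\sqrt d\rfloor$, $k=\lceil c_0\tau\log d\rceil$, $m=\lfloor d/2\rfloor$ and $a=c_0d^{-1/4}$, with $c_0$ small. For large $d$ we have $2n\log(2k)\le m$ and $D\ge d^{10}$. All limits below are taken as $d\to\infty$, uniformly in $\tau$.

Let $f_s(x)=\rho x$ for $s<T$, so that $X^T=\sigma G$. Let $g^{(1)},g^{(2)}$ denote two disjoint blocks of $n$ coordinates of $g\in\mathbb R^d$. For $j=1,2$, consider the last drift

$$f_T(\sigma g)=\big(\sigma g^{(1)}/4,\ aF(g^{(j)}),\ 0\big).$$

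By Lemma 3, both drifts are $1/2$-Lipschitz, hence $\rho$-Lipschitz, with probability tending to one. Let $p_j$ be the resulting density of $X^t=(Y',Y'',Y''')$, given $A$. Then $p_2$ is the product of the three marginals of $p_1$, so that

$$\mathcal H(p_1)-\mathcal H(p_2)=\mathcal K(p_1,p_2).$$

*The two entropies differ.* Let $\varrho=\langle\Psi(G^{(j)}),\Psi(Y')\rangle$. Given $G$ and $Y'$, and averaging over $A$, the statistic $\langle Y'',F(Y')\rangle$ is a sum of $m$ i.i.d. terms with mean $a\varrho$ and bounded variance. It therefore equals $am\varrho+O_{\mathbb P}(\sqrt d)$.

For $j=2$, (9) shows that $am\varrho\to0$ in probability.

For $j=1$, each of the $k$ blocks of $Y'$ has the form $\sigma G_i/4+Z_i$. With probability at least $1-Cke^{-cr}$, for all $i$, both $G_i$ and this block have norm at least $\sqrt r/2$, $|Z_i|\le2\sqrt r$, and the component of $Z_i$ along $G_i$ has size at most $\sqrt r/16$. The angle between $G_i$ and the block is then acute, with tangent at most $32/\sigma$. Hence $\varrho\ge e^{-Ck/\tau}\ge d^{-1/8}$ if $c_0$ is small, and $am\varrho\ge cd^{5/8}$.

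So the event $\{\langle Y'',F(Y')\rangle>d^{9/16}\}$ has probability tending to one under $p_1$ and to zero under $p_2$, in probability over $A$. By data processing, $\mathcal K(p_1,p_2)>4$ with probability tending to one.

*The samples do not differ.* Suppose that $N\le D^{1/4}$. Draw $A$, then $N$ copies from $p_j$ and $N$ further copies from $p_2$. Condition on the $2N$ vectors $G$ and on the blocks $Y'$. The $2N$ values of $F$ entering the blocks $Y''$ are then jointly Gaussian with covariance $\Gamma\otimes I_m$, where $\Gamma$ is the Gram matrix of $2N$ independent values of $\Psi$.

By (9), the diagonal entries of $\Gamma$ all equal one except with probability $2Nke^{-cr}\to0$. The sum of the squares of the other entries has mean at most $4N^2/D$. The total variation distance between $\mathcal N(0,\Gamma\otimes I_m)$ and the standard Gaussian law is at most $C\sqrt m\,|\Gamma-I|$, which tends to zero in probability. Hence, for $j=1$ and $j=2$, the observations have asymptotically the same law.

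Now apply the estimator to each half. The two estimates differ by at most $2$ with probability at least $0.8-o(1)$ when $j=2$, and with probability at most $0.2+o(1)$ when $j=1$. This is a contradiction. Thus $N>D^{1/4}\ge\exp(c\tau\log^2d)$. □

## 5 Entropy and the Langevin algorithm

Let $\mathcal V(d,\kappa)$ be the set of smooth potentials on $\mathbb R^d$ with $(2/\kappa)I\preceq\nabla^2V\preceq2I$. Consider the homogeneous chain

$$X^{t+1}=X^t-\tfrac12\nabla V(X^t)+\xi^{t+1}.\tag{11}$$

Up to scaling, this is the unadjusted Langevin algorithm for a target of condition number $\kappa$, with step size equal to the inverse of the smoothness constant. It has the form (1) with $\tau=\kappa$, so Theorem 2 and Corollary 1 apply.

A *query* returns $V(z)$ and $\nabla V(z)$, exactly, at any chosen point $z$. One query suffices to simulate a step from $z$ or to evaluate $q(z,\cdot)$. Algorithms may be adaptive and randomized, and their computation is unlimited. We count queries in the worst case.

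**Theorem 4** *Let $\kappa$ exceed an absolute constant, and let $t=\lceil\kappa\rceil+2$.*

*(i) Let $d\ge\kappa^2$. There are two initial points, of norm at most $d^C$, for which the following holds. Suppose that an algorithm decides between*

$$\mathcal K(p_1^t,p_0^t)\le e^{-d}\qquad\text{and}\qquad\|p_1^t-p_0^t\|_1\ge1.9,$$

*correctly with probability at least $9/10$ for every $V\in\mathcal V(d,\kappa)$ satisfying one of them. Then it makes at least $d^{c\kappa/\log\kappa}$ queries.*

*(ii) Let $d\ge\kappa$. There is an initial point, of norm at most $d^C$, for which the following holds. Suppose that an algorithm estimates $\mathcal H(p^t)$ within $0.1$, with probability at least $9/10$ for every $V\in\mathcal V(d,\kappa)$. Then it makes at least $\exp(c\kappa/\log^2\kappa)$ queries.*

The proof hides a symmetry, as in the problem of Simon (1997). We compare two laws for a pair $(A_0,A_1)$ of standard Gaussian $m\times D$ matrices. In the *independent* model the two matrices are independent. In the *rotated* model $A_1=A_0O$, where $O=O_1\otimes\dots\otimes O_k$ and the $O_i$ are independent Haar orthogonal $r\times r$ matrices.

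**Lemma 4** *If an algorithm sees at most $Q$ adaptively chosen products $A_iv$, the laws of its output in the two models are within $3mQ^2/\sqrt D$ in total variation.*

*Proof.* We may assume that $Q\le D$, and that the algorithm is deterministic and asks for exactly $Q$ products. We may also assume that each $v$ is a unit vector, orthogonal to those previously submitted to the same matrix. In the independent model the list of answers $y=(y_1,\dots,y_Q)$ is then standard Gaussian.

Fix $O$. In the rotated model the answers are $A_0\tilde v_j$, where $\tilde v_j$ is $v_j$ or $Ov_j$. Let $\Gamma=\Gamma(y,O)$ be the Gram matrix of the $\tilde v_j$, and let $\Delta=|\Gamma-I|$. Each $\tilde v_j$ is determined by the earlier answers. Multiplying the successive conditional densities shows that, where $\Gamma$ is invertible, the likelihood ratio of the rotated to the independent model is

$$(\det\Gamma)^{-m/2}\exp\Big(-\frac12\sum_{i,j}(\Gamma^{-1}-I)_{ij}\langle y_i,y_j\rangle\Big).$$

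Hadamard's inequality gives $\det\Gamma\le1$. So this ratio is at least $1-\Delta|y|^2$ when $\Delta\le1/2$. The total variation distance is therefore at most $\mathbb E[\Delta(2+|y|^2)]$, where $y$ is standard Gaussian and independent of $O$.

The entries of $O$ are centered and uncorrelated, with variance $1/D$. Thus $\mathbb E\langle v,Ov'\rangle^2=1/D$ for unit vectors $v,v'$, and $\mathbb E[\Delta\mid y]\le Q/\sqrt D$. Since $\mathbb E|y|^2=mQ$, the lemma follows. □

*Proof of Theorem 4.* We build a chain which accumulates a Gaussian vector $G$, writes $F_i(G)=A_i\Psi(G)$ into other coordinates, and then erases both $G$ and the index $i$.

*Parameters.* Put $m=\lceil C_1n\log(2k)\rceil$ and $w=C_2\sqrt m$, and take

$$\text{(i)}\quad r=\lfloor\sqrt d\rfloor,\ \ k=\Big\lfloor \frac{c_0\kappa}{\log\kappa}\Big\rfloor;\qquad\qquad\text{(ii)}\quad r=\lceil C_3\log\kappa\rceil,\ \ k=\Big\lfloor \frac{c_0\kappa}{\log^2\kappa}\Big\rfloor .$$

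The constants $C_1,C_2,C_3$ are large, and $c_0$ is then chosen small. With $T$ and $\sigma$ as in (10), we have in both cases

$$1+n+m\le d,\qquad w\le\sigma\sqrt r,\qquad ke^{-cr}=o(1)\quad(\kappa\to\infty).$$

In case (ii) we also have $w\le10^{-6}\sigma$. The state is written $(v,y)\in\mathbb R^{1+n}\times\mathbb R^m$. Any remaining coordinates receive zero drift and play no role.

*The potential.* Let $b=d^4$. Let $\varphi$ be the convolution of

$$u\mapsto-4b+\tfrac12u_++(\rho-\tfrac12)(u-6b)_+$$

with a smooth even probability density supported in $[-1,1]$. Away from the two corners its successive slopes are $0$, $1/2$ and $\rho$. It has an orbit $u_{j+1}=\varphi(u_j)$ with

$$11b\le u_j\le C\kappa b\ \ (j<T),\qquad u_T=4b,\qquad u_{T+1}=-2b,\qquad u_{T+2}=-4b .$$

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Write $v-4b\mathbf 1=(s,x)\in\mathbb R\times\mathbb R^n$, and define

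$$e(v)=\omega(-s/w)F_0(x/\sigma)+\omega(s/w)F_1(x/\sigma),$$

$$W(v,y)=\chi(|v-4b\mathbf 1|/b)\,\chi(|y|/w)\,\langle y,e(v)\rangle,$$

$$\Phi(v,y)=\sum_i\int_0^{v_i}\varphi(u)\,du+\tfrac14|y|^2+W(v,y).$$

We take $V(z)=|z|^2-2\Phi(z)$, so that the drift in (11) is $\nabla\Phi$.

In either model, the bounds of Lemma 3 hold for $F_0$ and $F_1$ with probability $1-o(1)$. For $j\le2$, the $j$-th derivatives of $e$ in unit directions are then at most $C\sqrt m\,w^{-j}$. Those of $\chi(|y|/w)y$ are at most $Cw^{1-j}$, and those of the first cutoff are at most $Cw^{-j}$. For $C_2$ large it follows that

$$|\nabla W|\le C\sqrt m\le w,\qquad\|\nabla^2W\|_{\rm op}\le C\sqrt m/w\le1/4 .$$

On the support of $W$, the Hessian of $\Phi-W$ in $(v,y)$ is $I/2$. Hence $0\preceq\nabla^2\Phi\preceq\rho I$ everywhere, which means that $V\in\mathcal V(d,\kappa)$. A query to $V$ can be answered with $2(n+1)$ products of the form $A_i\Psi$ or $A_i\partial_l\Psi$.

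*The marginal at time $t=T+2$.* Start from $v^0=u_0\mathbf 1+a\rho^{-T}e_1$ and $y^0=0$, where $e_1$ is the first basis vector. We take $a=-b/4$ and $a=b/4$ for the two initial points in (i), and $a=0$ in (ii).

Outside an event of probability at most $e^{-d^2}$, all the noises up to time $t$ have norm at most $b/(10T)$. The dynamics is then affine up to time $T$, and

$$v^T=4b\mathbf 1+ae_1+\sigma(G_0,G),\qquad y^T=\sum_{j=1}^T2^{j-T}\xi_y^j .$$

Here $(G_0,G)$ is a standard Gaussian linear function of the noises acting on $v$. The first cutoff in $W$ equals one near $v^T$. At time $T+1$ every coordinate of $v$ is below $-b$. Consequently

$$v^t=-4b\mathbf 1+\xi_v^t,\qquad y^t=\tfrac14y^T+\tfrac12\nabla_y\big[\chi(|y|/w)\langle y,E\rangle\big]_{y=y^T}+\tfrac12\xi_y^{T+1}+\xi_y^t,\tag{12}$$

where $E=e(v^T)$.

Put $\Omega=1$ in case (i), and $\Omega=\omega(\sigma|G_0|/w)$ in case (ii). Let $\nu_i$ be the density defined by (12) with $E=\Omega F_i(G)$. Up to an $L^1$ error of $2e^{-d^2}$, we have shown that

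$$p_i^t=\nu_i\quad\text{in case (i)},\qquad p^t=\bar\nu:=\tfrac12(\nu_0+\nu_1)\quad\text{in case (ii)}.$$

All these densities are Gaussian convolutions with fourth moments at most $d^C$. So (8) applies to them with $R\le d^C$.

*The two models.* In the rotated model, $F_1(G)=F_0(O_1G_1,\dots,O_kG_k)$ has the same law as $F_0(G)$. Hence $\nu_0=\nu_1$. In case (i), (8) then gives $\mathcal K(p_1^t,p_0^t)\le e^{-d}$.

In the independent model, consider the set

$$\mathcal B=\Big\{y:\ \sup_x\langle y,F_1(x)\rangle\ge m/4\Big\}.$$

We compute probabilities over the noises and the matrices together. Except with probability $10^{-6}+o(1)$, we have $\Omega=1$ and $|y^T|<w/2$. Then (12) reads $y^t=\frac12F_i(G)+\varsigma Z$, where $\varsigma^2\le4/3$.

For $i=1$, the vector $F_1(G)$ is standard Gaussian given $G$ whenever $|\Psi(G)|=1$. By (9), $\langle\frac12F_1(G)+\varsigma Z,F_1(G)\rangle=m/2+O_{\mathbb P}(\sqrt m)$. So $\frac12F_1(G)+\varsigma Z\in\mathcal B$ with probability $1-o(1)$.

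For $i=0$, the vector $y=\frac12F_0(G)+\varsigma Z$ is independent of $A_1$, and $|y|\le2\sqrt m$ with probability $1-o(1)$. Apply Lemma 3 to the single row $y^\top A_1/|y|$. With probability $1-o(1)$,

$$\sup_x\langle y,F_1(x)\rangle\le C\sqrt{m\,n\log(2k)}<m/4,$$

provided that $C_1$ is large.

By Markov's inequality, $\|\nu_0-\nu_1\|_1\ge1.99$ with probability at least $0.99$ over the independent matrices.

*Conclusion.* In case (i), the algorithm of the statement identifies the model with probability at least $0.88$.

In case (ii), run the estimator on the three potentials built from $(A_0,A_0)$, $(A_1,A_1)$ and $(A_0,A_1)$. With probability at least $0.7-o(1)$, this determines within $0.2+o(1)$ the quantity

$$\tfrac12\mathcal H(\nu_0)+\tfrac12\mathcal H(\nu_1)-\mathcal H(\bar\nu)=\tfrac12\mathcal K(\nu_0,\bar\nu)+\tfrac12\mathcal K(\nu_1,\bar\nu).$$

This quantity vanishes in the rotated model. By Pinsker's inequality it is at least $\frac18\|\nu_0-\nu_1\|_1^2$, which exceeds $0.49$ with probability $0.99$ in the independent model. So we identify the model with probability at least $2/3$.

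In both cases, Lemma 4 shows that the number of queries is at least $c\,r^{k/4}/(n\sqrt m)$. For large $\kappa$ this is at least $d^{c\kappa/\log\kappa}$ in case (i). In case (ii), where $n,m\le\kappa$, it is at least $\exp(c\kappa/\log^2\kappa)$. □
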